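# Non-Stationary Dueling Bandits with Sublogarithmic Weak Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study weak regret in dueling bandits whose best arm changes at unknown times. Confirming a change takes order $\log T$ comparisons, and the known gap-dependent bounds pay for this delay at every changepoint. We show that this is unnecessary in the Bradley–Terry model, and more generally whenever the best arm is identifiable against every opponent. For a fixed number of arms and a fixed gap, the minimax weak regret is $\Theta(\log\log T)$ with one changepoint and $\Theta(\sqrt{\log T})$ with any larger fixed number.

Both rates follow from a general law. If $m$ arms can be compared at once and there are $M$ segments, the minimax weak regret is bounded for $M<m$, of order $\log^{(m)}T$ for $M=m$, and of order $(\log^{(m-1)}T)^{1/2}$ for $M>m$. Here $\log^{(j)}$ is the $j$-fold logarithm. We determine the rate jointly in the number of arms, the number of segments, the horizon and the gap, up to factors depending only on $m$. All upper bounds come from one algorithm, *Line of Succession*.

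## 1 Introduction

Two results describe the cost of learning in a stochastic multi-armed bandit with well-separated arms. If the rewards are stationary, order $\log T$ suboptimal plays are necessary and sufficient over $T$ time steps (Lai & Robbins, 1985). If the rewards can change abruptly, order $\sqrt T$ such plays are necessary, because rejected arms have to be revisited (Garivier & Moulines, 2011).

In *dueling bandits* (Yue et al., 2012), the learner presents two arms and observes which one is preferred. The *weak regret* charges a time step only if the best arm is not presented. This suits recommendation, where the user needs just one good option. It also lets the learner keep its favorite in one slot and explore with the other, so that the regret is bounded in a stationary environment (Chen & Frazier, 2017).

Kolpaczki, Bengs and Hüllermeier (2022) asked what remains of this advantage when preferences change. For $K$ arms, $M$ segments and gap $\Delta$, their algorithm BtWR has binary weak regret $O(KM\log(K+T)/\Delta^2)$. They attribute the return of the horizon to the time needed for a new best arm to become the incumbent. This explanation suggests that $\log T$ is final, since a detector with few false alarms must have logarithmic delay (Lorden, 1971).

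However, the delay blocks only one slot. While the old favorite awaits dismissal, the other slot can already show the new best arm. That slot faces an ordinary bandit problem whose horizon is $\log T$. We prove that this description gives the exact rates, and that it can be iterated: each further slot replaces the horizon by its logarithm and absorbs one changepoint.

### 1.1 Our Contributions

Let $\log^{(0)}x=x$ and $\log^{(j)}x=\ln\max\{e,\log^{(j-1)}x\}$. Let $R^*$ be the minimax expected binary weak regret with $m$ slots and at most $M$ segments, as defined in Section 2. Duels are the case $m=2$.

**Theorem 1.1.** *Let $2\le m<K$, $1\le M\le T$ and $0<\Delta\le 1/(48m)$. Put $L=\log^{(m-1)}(T\Delta^2/M)$. Up to factors depending only on $m$,*

$$
R^*\asymp\min\Big\{T,\ \frac{M\,\Phi}{\Delta^2}\Big\},\qquad
\Phi=\begin{cases}K & \text{if } M<m,\\ K\ln(e+L/K) & \text{if } M=m,\\ K+\sqrt{KL} & \text{if } M>m.\end{cases}
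$$

*The lower bounds already hold for Plackett–Luce preferences, which are Bradley–Terry preferences when $m=2$.*

For fixed $K$, $M$ and $\Delta$, the growth in $T$ is as follows.

| | $M=1$ | $M=2$ | $M=3$ | $M\ge4$ |
|---|---|---|---|---|
| $m=2$, bound for BtWR | $1$ | $\log T$ | $\log T$ | $\log T$ |
| $m=2$, minimax | $1$ | $\log\log T$ | $\sqrt{\log T}$ | $\sqrt{\log T}$ |
| $m=3$, minimax | $1$ | $1$ | $\log\log\log T$ | $\sqrt{\log\log T}$ |

Section 3 presents Line of Succession (LoS). Like BtWR, it is given the gap. Without knowing $M$ or $T$, it attains the rates for all $M\ne m$ simultaneously, with $T$ in place of $T/M$ inside $L$. Section 4 gives the lower bounds. It also determines the trade-off between the cases $M=m$ and $M=m+1$, whose optimal rates cannot be attained together.

### 1.2 Related Work

The closest work is Kolpaczki et al. (2022). Their bounds require only a Condorcet winner. Ours also use the identifiability condition of Zimmert & Seldin (2018), which holds in the usual utility-based models. Remark 4.5 shows that it cannot be dropped.

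Stationary weak regret was studied by Chen & Frazier (2017), Peköz et al. (2020), Saad et al. (2024) and Wang & Ding (2026). In particular, the rate $K/\Delta^2$ for stationary duels is known from Saad et al. (2024). For non-stationary *strong* regret, see Gupta & Saha (2021), Buening & Saha (2023) and Suk & Agarwal (2023). Bengs et al. (2021) survey dueling bandits and comparisons of more than two arms. With numerical rewards, free side observations give regret $O(M\log T)$ (Yu & Mannor, 2009).

Several of our ingredients are borrowed. Ailon et al. (2014) turn utility-based duels into ordinary bandits by fixing the opponent. The credits in LoS are relatives of CUSUM statistics (Page, 1954), the counters of Misra & Gries (1982), and the incumbent's budget in Assadi & Wang (2020). Logarithmically growing protection for an incumbent appears in BtWR. Our lower bound iterates the window argument for detection delay (Lai, 1998) and ends with the arguments of Lai & Robbins (1985) and Garivier & Moulines (2011). To our knowledge, the nesting of time scales and the resulting rates are new.

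## 2 Problem Formulation

There are $K$ arms and $m$ slots, with $2\le m<K$. The time steps $1,\dots,T$ are divided into intervals $S_1,\dots,S_M$, called segments. Segment $S_s$ has a best arm $w_s$. The environment is fixed in advance and unknown to the learner.

At time $t$, the learner plays a nonempty set $A_t$ of at most $m$ arms and observes a score $X_{t,i}\in[0,1]$ for each $i\in A_t$. Given the past and $A_t=A$, this score has mean $\mu_t(i\mid A)$. Under preference feedback, $X_{t,i}$ indicates whether $i$ was chosen from $A_t$. We assume the following for all $t\in S_s$, $w=w_s$ and $j\neq w$.

**Assumption 1.** $\mu_t(w\mid A)\ge\mu_t(j\mid A)+\Delta$ whenever $w,j\in A$ and $|A|\le m$.

**Assumption 2.** $\mu_t(w\mid B\cup\{w\})\ge\mu_t(j\mid B\cup\{j\})+\Delta$ whenever $w,j\notin B$ and $|B|=m-1$.

For duels with preference matrix $(p_{i,j})$, Assumption 1 says that $w$ is a Condorcet winner with $p_{w,j}\ge(1+\Delta)/2$. Assumption 2 says that $p_{w,v}\ge p_{j,v}+\Delta$ for every third arm $v$. No transitivity is required, and the means may vary within a segment. Thus $M-1$ counts only changes of the best arm.

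In the *Plackett–Luce model*, arm $i$ is chosen from $A$ with probability $\theta_i/\sum_{k\in A}\theta_k$. Both assumptions hold if all weights lie in $[1,2]$ and $\theta_w\ge\theta_j+8m\Delta$ for $j\ne w$. Indeed, the difference in Assumption 1 is at least $8m\Delta/(2m)$. With $z=\sum_{k\in B}\theta_k$, the difference in Assumption 2 is

$$
\frac{z(\theta_w-\theta_j)}{(z+\theta_w)(z+\theta_j)}\ge\frac{(m-1)\,8m\Delta}{4m^2}\ge\Delta .
$$

The cumulative *binary weak regret* is

$$
R(T)=\sum_{s=1}^M\sum_{t\in S_s}\mathbb I\{w_s\notin A_t\}.
$$

For duels, the gap-weighted weak regret lies between $\Delta R(T)/2$ and $R(T)/2$, so it has the same dependence on $T$.

We define $R^*=\inf\sup\mathbb E[R(T)]$. The infimum is over randomized algorithms, and the supremum is over environments with at most $M$ segments that satisfy both assumptions. Throughout, unspecified constants depend only on $m$.

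## 3 Line of Succession

LoS works in *rounds* of $h=\lceil 8\Delta^{-2}\ln(16m)\rceil$ time steps. Each round is a *contest* among an ordered list $(q_1,\dots,q_k)$ of $k\le m+1$ arms. If $k\le m$, all of them are played in every step. If $k=m+1$, then $q_1,\dots,q_{m-1}$ are played in every step, and a fair coin gives the last slot to $q_m$ or $q_{m+1}$.

To decide the contest, set $X_{t,i}=0$ for unplayed arms and let

$$
Y_t(i,j)=(X_{t,i}-X_{t,j})\,\mathbb I\{i,j\in A_t\}.
$$

For the two arms sharing the last slot, the indicator is omitted. The winner is the arm $i$ with $\sum_tY_t(i,j)>0$ for every other listed arm $j$, where the sum is over the round. There is at most one such arm. If there is none, $q_1$ wins.

**Lemma 3.1.** *If a round lies within one segment and the best arm takes part, it wins with conditional probability at least $15/16$.*

Nothing is assumed about contests in which the best arm is absent.

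Between rounds, LoS keeps an ordered *line* of at most $m+1$ arms, each with a positive integer *credit*. Credits are capped according to position, and each cap is roughly the logarithm of the one before it. Given a parameter $N_0\ge1$, define for round $n$

$$
\lambda_j(n)=\max\{K,\ \log^{(j)}\max(n,N_0)\}\quad(1\le j<m),\qquad \Lambda(n)=\lambda_{m-1}(n).
$$

The last two positions use $\lambda_m=\lambda_{m+1}=\beta$, where $\beta(\cdot)$ is a tuning function. We require that $\beta$ is nondecreasing, that $\gamma:=\beta/\Lambda$ is nonincreasing, and that $\max\{K,\ln\Lambda\}\le\beta\le\Lambda$. It follows that

$$
3\le K\le\lambda_j(n)\le\lambda_{j-1}(n)\le e^{\lambda_j(n)}\qquad(2\le j\le m+1).\tag{1}
$$

At the start of round $n$, the line is *full* if it has $m+1$ arms. It is *settled* if it has $m$ arms, all with credit at least $2\lceil\beta(n)\rceil$. Otherwise it is *open*.

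> **Algorithm 1: Line of Succession (LoS)**
>
> **Input:** $K$, $m$, $\Delta$, $N_0$, $\beta(\cdot)$.
>
> Start with an empty line. For $n=1,2,\dots$:
>
> 1. If the line is open, or with probability $\gamma(n)$ if it is settled, draw a challenger uniformly from the arms outside the line. Append it with credit $0$.
> 2. Run a contest on the line.
> 3. If the winner has position $j$ and credit $c$, set its credit to $\min\{c+1,\,4\lceil\lambda_j(n)\rceil\}$. Subtract $2$ from every other credit.
> 4. Remove all arms with credit at most $0$. The others move up and keep their order.

A new best arm may wait about $\Lambda$ rounds in position $m$ behind former winners. During this wait it causes regret only when it shares its slot with a challenger, which costs about $\gamma\Lambda$ rounds. Finding it in the first place costs about $K/\gamma$ rounds. The function $\beta$ balances these two terms.

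**LoS Non-Stationary Regret Analysis.** The proofs for this part are in Appendix A. Let $N=\lceil T/h\rceil$, and extend the last segment so that round $N$ is complete. When written without an argument, $\beta$ and $\Lambda$ now mean $\beta(N)$ and $\Lambda(N)$.

The rounds contained in one segment form a *phase*. At most $M-1$ rounds belong to no phase. Consider a phase with best arm $w$.

- A *stay* is a maximal run of its rounds that start with $w$ in the line. It *fails* if $w$ is removed in its last round.
- A *search* is a maximal run of its rounds that start without $w$.
- A round is *costly* if $w$ is unplayed in at least one of its steps.

The next three lemmas hold conditionally on any history up to the start of the round or stay in question.

**Lemma 3.2.** *From any round of a search, the expected number of remaining rounds of that search is at most $12\beta+4K\Lambda/\beta$.*

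During a stay, we track a counter $d$ that starts at $0$. It becomes $\max\{d-1,0\}$ when $w$ wins and $d+1$ when $w$ loses. Let $D$ be its final value.

**Lemma 3.3.** *Every stay satisfies $\mathbb E[2^D\mathbb I\{\text{it fails}\}]\le3/4$ and $\mathbb E[2^D\mathbb I\{\text{it does not fail}\}]\le4/3$.*

In particular, once $w$ is in the line, it survives the rest of the phase with probability at least $1/4$, although its early credit caps are very small.

**Lemma 3.4.** *The expected number of costly rounds in a stay is at most $63\beta$.*

Together these give a bound for any number of segments.

**Theorem 3.5.** *LoS satisfies $\mathbb E[R(T)]\le hM\,(301\beta+16K\Lambda/\beta)$.*

**LoS Regret Analysis with Few Segments.** When $M\le m$, the former winners cannot settle the line by themselves. We call an arm an *impostor* if it is best in no segment. Let $\Psi$ be the sum of credit plus one over the impostors in the line. A search round is *slow* if its starting line is not open and contains at most one impostor. The proofs for this part are in Appendix B.

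**Lemma 3.6.** *There is a random variable $G$ with $\mathbb E[e^{G/(11K)}]\le10^M$ such that:*

*(a) at most $3G$ search rounds precede the first slow round;*

*(b) $\Psi\le2G$ at the start of the first slow round and at the start of every earlier stay.*

*If there is no slow round, these bounds cover all search rounds and all stays.*

**Theorem 3.7.** *(i) If $M<m$, then $\mathbb E[R(T)]=O(hK)$.*

*(ii) If $M=m$, $N_0=N$, and $\beta(\cdot)$ is constant on rounds $1,\dots,N$, then*

$$
\mathbb E[R(T)]=O\Big(h\beta+h\,\frac{K\Lambda}{\beta}\,e^{-\beta/(11K)}\Big).
$$

It remains to choose the parameters.

**Corollary 3.8.** *With $N_0=1$ and $\beta(n)=\sqrt{K\Lambda(n)}$, LoS uses neither $M$ nor $T$. For all $M$ and $T$ it satisfies*

$$
\mathbb E[R(T)]=O\Big(\frac{M}{\Delta^2}\Big(K+\sqrt{K\log^{(m-1)}(T\Delta^2)}\Big)\Big),
$$

*and it satisfies $\mathbb E[R(T)]=O(K/\Delta^2)$ whenever $M<m$. If $M$ and $T$ are known, all upper bounds of Theorem 1.1 are attained by LoS, with periodic restarts when $M>m$.*

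## 4 Weak Regret Lower Bounds

We use Plackett–Luce weights $\theta_i=1+8m\Delta u_i$ with *level vectors* $u\in\{0,1,2\}^K$. A segment is *proper* if its level vector is constant and has a unique largest coordinate. By Section 2, proper segments satisfy both assumptions.

Put $\kappa=(48m\Delta)^2\le1$. We measure time and regret in *ticks* of $\tau=\lceil1/\kappa\rceil\asymp\Delta^{-2}$ steps. Fix an arbitrary algorithm. The proofs are in Appendix C.

The first bound is the standard cost of locating a new best arm.

**Lemma 4.1.** *After any past environment, an interval of $\ell$ steps can be filled with one proper segment on which the expected regret is $\Omega(\min\{\ell,K/\Delta^2\})$ steps.*

Now fix an interval $I_0$ of $n_0$ ticks, together with the environment before it. Let $L_0=\log^{(m-1)}n_0$. Let $r_k$ be the largest expected regret on $I_0$, in ticks, over all ways of filling $I_0$ with at most $k$ proper segments.

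The central step shows that the environment can pin down all but one of the algorithm's slots.

**Lemma 4.2.** *Suppose $L_0\ge16$ and $r_m\le L_0$. There are an interval $I\subseteq I_0$ of $n\ge L_0/16$ ticks and a filling of the part of $I_0$ before $I$ by at most $m-1$ proper segments with the following property. Whatever level vectors are used on $I$, each of the arms $1,\dots,m-1$ is absent during $I$ for at most one tick in expectation.*

The remaining slot has to solve a bandit problem on $I$. With $m$ segments available, that problem is stationary. With $m+1$, it can contain a change.

**Theorem 4.3.** *If $L_0\ge16K$, then*

$$
r_m=\Omega\big(K\ln(L_0/K)\big)\qquad\text{and}\qquad r_m\,r_{m+1}=\Omega(KL_0).
$$

Applying these bounds on consecutive intervals proves the lower bounds of Theorem 1.1. The product bound also gives the following trade-off.

**Corollary 4.4.** *Let $L=\log^{(m-1)}(T\Delta^2)\ge CK$ for a large enough constant $C$. Let $R_k$ be an algorithm's worst-case expected regret with at most $k$ segments. Then*

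$$
R_m\,R_{m+1}=\Omega(KL/\Delta^4).
$$

*For $N_0=N$ and every constant $\beta$ with $11K\ln(e\Lambda/K)\le\beta\le\sqrt{K\Lambda}$, LoS matches this bound, with $R_m=O(\beta/\Delta^2)$ and $R_{m+1}=O(KL/(\beta\Delta^2))$.*

For example, a dueling algorithm with regret $O(\log\log T)$ under one changepoint has regret $\Omega(\log T/\log\log T)$ under two.

**Remark 4.5.** Under Assumption 1 alone, the minimax regret for $M=m$ is $\Omega(L/\Delta^2)$ once $L$ exceeds a constant. So the logarithm in the bound for BtWR cannot be removed for general Condorcet matrices.

## 5 Conclusion

We determined the minimax weak regret of non-stationary dueling bandits with an identifiable best arm, for any fixed number of arms per comparison. The regret can be far smaller than the time needed to confirm a change. Each slot beyond the first absorbs one changepoint and takes a logarithm of the horizon. The last slot then pays the classical logarithmic or square-root price on the horizon that remains.

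The results are theoretical, and we have not optimized constants. LoS needs a lower bound on the gap, and our tuning for $M=m$ needs the horizon. Whether the same rates hold without this knowledge is left open, as is the sharp dependence on $m$.

## References

Ailon, N., Karnin, Z., and Joachims, T. Reducing dueling bandits to cardinal bandits. *ICML*, 2014.

Assadi, S. and Wang, C. Exploration with limited memory: Streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. *STOC*, 2020.

Bengs, V., Busa-Fekete, R., El Mesaoudi-Paul, A., and Hüllermeier, E. Preference-based online learning with dueling bandits: A survey. *JMLR*, 22, 2021.

Buening, T. K. and Saha, A. ANACONDA: An improved dynamic regret algorithm for adaptive non-stationary dueling bandits. *AISTATS*, 2023.

Chen, B. and Frazier, P. I. Dueling bandits with weak regret. *ICML*, 2017.

Garivier, A. and Moulines, E. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.

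Gupta, S. and Saha, A. Optimal and efficient dynamic regret algorithms for non-stationary dueling bandits. arXiv:2111.03917, 2021.

Kolpaczki, P., Bengs, V., and Hüllermeier, E. Non-stationary dueling bandits. arXiv:2202.00935, 2022.

Lai, T. L. Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Transactions on Information Theory*, 44, 1998.

Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6, 1985.

Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

Lorden, G. Procedures for reacting to a change in distribution. *Annals of Mathematical Statistics*, 42, 1971.

Misra, J. and Gries, D. Finding repeated elements. *Science of Computer Programming*, 2, 1982.

Page, E. S. Continuous inspection schemes. *Biometrika*, 41, 1954.

Peköz, E., Ross, S. M., and Zhang, Z. Dueling bandit problems. *Probability in the Engineering and Informational Sciences*, 2020.

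Saad, E. M., Carpentier, A., Kocák, T., and Verzelen, N. On weak regret analysis for dueling bandits. *NeurIPS*, 2024.

Suk, J. and Agarwal, A. When can we track significant preference shifts in dueling bandits? arXiv:2302.06595, 2023.

Wang, P. and Ding, Y.-X. Tree-guided identify-then-exploit: A unified framework of best arm identification and regret minimization for dueling bandits. arXiv:2606.01799, 2026.

Yu, J. Y. and Mannor, S. Piecewise-stationary bandit problems with side observations. *ICML*, 2009.

Yue, Y., Broder, J., Kleinberg, R., and Joachims, T. The $K$-armed dueling bandits problem. *Journal of Computer and System Sciences*, 78, 2012.

Zimmert, J. and Seldin, Y. Factored bandits. *NeurIPS*, 2018.

## Appendix A. LoS Non-Stationary Regret Analysis

**Proof of Lemma 3.1.** Let $w$ be the best arm and $j$ another contestant. If they share the last slot, Assumption 2 shows that $Y_t(w,j)$ has conditional mean at least $\Delta/2$. Otherwise they are played together with probability at least $1/2$, and Assumption 1 gives the same bound. Since $Y_t\in[-1,1]$, the Azuma–Hoeffding inequality yields

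$$
\mathbb P\Big(\sum_tY_t(w,j)\le0\Big)\le e^{-h\Delta^2/8}\le\frac1{16m}.
$$

A union bound over the at most $m$ opponents finishes the proof. ∎

An *entry* is an arm from the time it is appended until its removal. An arm that returns later is a new entry. Between rounds, an entry in the line has *weight* equal to its credit plus one, and any other entry has weight $0$. Let $W(U)$ be the total weight of a set $U$ of entries.

Entries only move forward, so their caps never decrease. Hence an entry in position $j$ at the start of round $n$ has weight at most

$$
4\lceil\lambda_j(n)\rceil+1\le6\lambda_j(n).\tag{2}
$$

All stopping times below are bounded, so optional stopping applies.

**Lemma A.1.** *In any round:*

*(a) $W(U)$ increases by at most $2$;*

*(b) if at least two members of $U$ start the round in the line, $W(U)$ decreases by at least $1$;*

*(c) if the winner is not in $U$, the new value is at most $\max\{W(U)-2,0\}$.*

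*Moreover:*

*(d) Let $U$ be a set of entries, other than that of $w$, present at the start of some round of a stay. From that round on, the expected number of rounds of the stay that start with a member of $U$ in the line is at most $W(U)$.*

*Proof.* A loser that started the round in the line loses at least $2$ in weight. A losing challenger has weight $0$ before and after the round. The winner gains at most $1$ if it started in the line, and gains $2$ if it is the challenger. This gives (a) and (c). In (b), the change is at most $\max\{1-2,\,2-4\}=-1$.

For (d), while $W(U)>0$, its expected change is at most $-2\cdot\frac{15}{16}+2\cdot\frac1{16}\le-1$ by Lemma 3.1. Since $W(U)\ge0$, optional stopping gives the claim. ∎

Suppose that $s$ is the first round of a stay in which $w$ has position $j\ge2$. Then $w$ moves up at the latest when the entry directly ahead of it is removed. By (2) and Lemma A.1(d), conditionally on the history before round $s$,

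$$
\mathbb E[\text{number of rounds of the stay with $w$ in position } j]\le6\lambda_{j-1}(s).\tag{3}
$$

**Proof of Lemma 3.2.** Let $W$ be the total weight in positions $m$ and $m+1$. Initially $W\le12\beta$. An entry in these positions after a round either occupied one of them before the round or was just appended. By Lemma A.1(a) and (b), $W$ therefore drops by at least $1$ in a round that starts full, and rises by at most $2$ in any other round.

If the rest of the search has $F$ full rounds and $F'$ other rounds, it follows that $F\le12\beta+2F'$. In a round that does not start full, $w$ is drawn and wins with probability at least $15\gamma(N)/(16K)$, and this ends the search. Thus $\mathbb E[F']\le16K\Lambda/(15\beta)$, and

$$
\mathbb E[F+F']\le12\beta+3\,\mathbb E[F']\le12\beta+4K\Lambda/\beta.\qquad∎
$$

**Proof of Lemma 3.3.** Let $c$ be the credit of $w$, and let $b_n$ be its cap in round $n$. The sequence $b_n$ is nondecreasing.

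We claim that $c+2d\le b_n$ at the start of each round $n$ of the stay. This holds initially. A loss leaves $c+2d$ unchanged, and a win with $d\ge1$ decreases it. A win with $d=0$ leaves $d=0$ and $c\le b_n$. This proves the claim. In particular, $c=b_n$ forces $d=0$.

Let $V=2^{d-c}$, so that initially $V\le1/2$. A loss multiplies $V$ by $8$. A win with $c<b_n$ multiplies it by at most $1/2$. A win with $c=b_n$ leaves it equal to $2^{-b_n}$. Hence the next value $V'$ satisfies

$$
\mathbb E[V'\mid\text{past}]\le\frac V2+2^{-b_n}+\frac{8V}{16}=V+2^{-b_n}.
$$

At failure we have $c\le0$, so $V\ge2^D$. Therefore

$$
\mathbb E[2^D\mathbb I\{\text{fails}\}]\le\frac12+\mathbb E\sum_{n\in\text{stay}}2^{-b_n}.
$$

We split the sum by the position of $w$. Position $1$ contributes at most

$$
\sum_{n\ge1}16^{-\max\{K,\ln n\}}\le\int_0^\infty16^{-\max\{K,\ln x\}}\,dx\le2(e/16)^K.
$$

By (1) and (3), a position $j\ge2$ first occupied in round $s$ contributes, in conditional expectation, at most

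$$
6\lambda_{j-1}(s)\,16^{-\lambda_j(s)}\le6(e/16)^{\lambda_j(s)}\le6(e/16)^K.
$$

There are $m+1\le K$ positions, and $6K(e/16)^K\le1/4$ for $K\ge3$. This proves the first bound.

For the second bound, let $H=2^d$ until $w$ is removed and $H=0$ afterwards. Before removal, a win turns $H$ into $\max\{H/2,1\}\le(H+1)/2$, and a loss at most doubles it. Thus

$$
\mathbb E[H'\mid\text{past}]\le\tfrac58H+\tfrac12 .
$$

Since $H$ starts at $1$, induction gives $\mathbb E[H]\le4/3$ after any fixed number of rounds within the phase. The end of the phase is deterministic, and there $H=2^D\mathbb I\{\text{does not fail}\}$. ∎

**Proof of Lemma 3.4.** Rounds with $w$ in positions $1,\dots,m-1$ are not costly. By (3), position $m+1$ accounts for at most $6\beta$ rounds in expectation.

Let $J$ be the run of rounds with $w$ in position $m$. Condition on the history before its first round $s$. Then $\mathbb E|J|\le6\Lambda(s)$. Let $Q$ be the number of challengers drawn in $J$.

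A round of $J$ can be costly only if it has a draw or starts full. An entry in position $m+1$ was either present at the start of round $s$, with weight at most $6\beta$, or joined later with weight $2$. By Lemma A.1(d), the expected number of costly rounds in $J$ is at most $6\beta+3\,\mathbb E[Q]$. It suffices to show that $\mathbb E[Q]\le17\beta$. Every draw occurs in one of three kinds of round.

*Settled rounds.* Since $\gamma$ is nonincreasing, these have at most $\gamma(s)\cdot6\Lambda(s)\le6\beta$ draws in expectation.

*Rounds in which an entry ahead of $w$ has credit below $2\lceil\beta(n)\rceil$.* At the first such round, that entry has weight at most $2\lceil\beta\rceil\le3\beta$. Its removal ends $J$. By Lemma A.1(d), at most $3\beta$ rounds of $J$ remain in expectation.

*Rounds in which $w$ has credit below $2\lceil\beta(n)\rceil$.* Define

$$
x=c-2\lceil\beta(n)\rceil,\qquad\varphi(x)=\min\{1,2^{-x}\},\qquad g(x)=\sum_{i\ge x}\varphi(i).
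$$

The number of these rounds is at most $\sum_{n\in J}\varphi(x_n)$. Initially $g\le2\lceil\beta(s)\rceil+1$. Since $\varphi\le1$, later increases of the threshold add at most $2\lceil\beta\rceil-2\lceil\beta(s)\rceil$ to $g$ in total.

A loss raises $g$ by $\varphi(x-1)+\varphi(x-2)\le6\varphi(x)$. A win below the cap lowers it by $\varphi(x)$. Below the cap, the expected change caused by a contest is thus at most $-\varphi(x)/2$. At the cap we have $\varphi(x)\le4^{-\beta(s)}$, so the expected change is at most $\frac{6}{16}\varphi(x)\le-\varphi(x)/2+4^{-\beta(s)}$. As $g\ge0$,

$$
\frac12\,\mathbb E\sum_{n\in J}\varphi(x_n)\le2\lceil\beta\rceil+1+6\Lambda(s)4^{-\beta(s)}\le2\beta+3+6(e/4)^3\le4\beta .
$$

Altogether $\mathbb E[Q]\le(6+3+8)\beta=17\beta$. The stay therefore has at most $(6+6+51)\beta=63\beta$ costly rounds in expectation. ∎

**Proof of Theorem 3.5.** A phase can have a $k$-th stay or a $k$-th search only after $k-1$ failed stays. By Lemma 3.3, this has probability at most $(3/4)^{k-1}$. So a phase has at most four stays and four searches in expectation. By Lemmas 3.2 and 3.4, it has at most $4(75\beta+4K\Lambda/\beta)$ costly rounds in expectation. Sum over the phases, add the at most $M-1$ other rounds, and multiply by $h$. ∎

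## Appendix B. LoS Regret Analysis with Few Segments

**Proof of Lemma 3.6.** Define

$$
G=M+\#\{\text{search rounds that start open}\}+\sum_{\text{stays}}D .
$$

Initially $\Psi=0$. Lemma A.1 controls its changes before the first slow round.

- It rises by at most $2$ in an open search round and in a round belonging to no phase.
- It drops by at least $1$ in every other search round, because such a round starts with at least two impostors.
- During a stay, it is at most its initial value plus $2d$. This follows by induction from part (a) when $w$ loses and part (c) when $w$ wins.

Since $\Psi\ge0$, at most $2G$ search rounds of the second type precede the first slow round. This proves (a), and the same accounting proves (b).

For the exponential moment, put $\alpha=1/(11K)$ and $p=15/(16K)\ge10\alpha$. An open round ends a search with conditional probability at least $p$. The number $U$ of open rounds in a search is therefore dominated by a geometric variable with parameter $p$, and

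$$
\mathbb E[e^{\alpha U}\mid\text{past}]\le\frac{p}{p-(1-e^{-\alpha})}\le\frac p{p-\alpha}\le\frac{10}9 .
$$

Divide a phase into *attempts*, each consisting of a search followed by a stay. Either part may be empty, and an empty stay has $D=0$ and does not fail. The phase then consists of some failed attempts followed by exactly one, possibly empty, that does not fail. Since $e^{\alpha D}\le2^D$, Lemma 3.3 gives, conditionally on the past of an attempt,

$$
\mathbb E[e^{\alpha(U+D)}\mathbb I\{\text{fails}\}]\le\frac56,\qquad
\mathbb E[e^{\alpha(U+D)}\mathbb I\{\text{does not fail}\}]\le\frac{40}{27}.
$$

Summing over the number of failures, each phase contributes a conditional factor of at most $\frac{40}{27}\sum_{k\ge0}(5/6)^k\le9$. Hence $\mathbb E[e^{\alpha G}]\le(9e^\alpha)^M\le10^M$. ∎

**Proof of Theorem 3.7.** Lemma 3.6 and $M\le m$ give $\mathbb E[G^2]=O(K^2)$. Apart from the current best arm, the line contains at most $M-1$ arms that are not impostors.

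(i) A line that is not open has at least $m$ entries. During a search, at least $m-(M-1)\ge2$ of them are impostors. Thus no round is slow, and there are at most $3G$ search rounds.

In a costly round of a stay, at least $m-1$ entries are ahead of $w$. All of them were present when the stay began, and at least one is an impostor. By Lemma A.1(d), the conditional expected number of costly rounds is at most the value of $\Psi$ at the start of the stay.

Let $Z$ be the total number of stays. The geometric tail in the proof of Theorem 3.5 gives $\mathbb E[Z^2]=O(1)$. By Lemma 3.6(b) and Cauchy–Schwarz, all stays together have at most $2\,\mathbb E[GZ]=O(K)$ costly rounds in expectation. Adding the searches and the rounds outside phases proves (i).

(ii) By Lemmas 3.3 and 3.4, the stays have $O(\beta)$ costly rounds in expectation. The search rounds before the first slow round number $O(K)$ in expectation, and $K\le\beta$.

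In a slow round, the line has at least $m$ entries, of which at most one is an impostor and at most $m-1$ are not. So it has exactly $m$ entries, is settled, and contains an impostor. Hence $\Psi>2\beta$. By Lemma 3.6 and Markov's inequality,

$$
\mathbb P(\text{some round is slow})\le\mathbb P(G>\beta)\le10^me^{-\beta/(11K)} .
$$

Conditionally on the history before the first slow round, Lemmas 3.2 and 3.3 bound the expected number of remaining search rounds by $4m(12\beta+4K\Lambda/\beta)$. Combining these estimates proves (ii). ∎

**Proof of Corollary 3.8.** We have $h\asymp\Delta^{-2}$. Since $h\ge2/\Delta^2$, we also have $N\le\max\{1,T\Delta^2\}$. The function $\beta=\sqrt{K\Lambda}$ meets the requirements of Section 3. The first two claims now follow from Theorems 3.5 and 3.7(i). They include the case $M<m$ of Theorem 1.1.

For $M>m$, restart this algorithm every $\lceil T/M\rceil$ steps. The runs contain fewer than $2M$ segments in total, and each run has at most $\max\{1,T\Delta^2/M\}$ rounds. Theorem 3.5 gives regret $O(M(K+\sqrt{KL})/\Delta^2)$.

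For $M=m$, take $N_0=N$ and

$$
\beta=\min\{\Lambda,\ 11K\ln(e\Lambda/K)\},
$$

which is at least $\max\{K,\ln\Lambda\}$. Either $\beta=\Lambda$ or $e^{-\beta/(11K)}\le K/\Lambda$. In both cases $(K\Lambda/\beta)e^{-\beta/(11K)}\le K$, so Theorem 3.7(ii) gives regret $O(\beta/\Delta^2)$. Moreover $\Lambda\le K+L+\ln m$, so $\beta=O(K\ln(e+L/K))$.

Finally, $R(T)\le T$ always holds. ∎

## Appendix C. Weak Regret Lower Bounds

All Plackett–Luce weights lie in $[1,1+x]$, where $x=16m\Delta\le1/3$. For any played set and any two level vectors, the ratio of corresponding choice probabilities lies in

$$
[(1+x)^{-2},(1+x)^2]\subseteq[1-3x,\,1+3x].
$$

The $\chi^2$ and Kullback–Leibler divergences of one observation are therefore at most $9x^2=\kappa$. Note also that $\kappa\tau\le2$.

Let two environments agree before an interval $I$. Let $P$ and $P'$ be the laws of the history up to the end of $I$, with expectations $\mathbb E$ and $\mathbb E'$. Conditioning step by step gives

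$$
\mathrm{KL}(P\|P')\le\kappa\,\mathbb E\big[\#\{t\in I:\text{the feedback laws for $A_t$ differ}\}\big],\tag{4}
$$

$$
\mathbb E\big[(dP'/dP)^2\big]\le(1+\kappa)^{n\tau}\le e^{2n}\quad\text{if $I$ has $n$ ticks.}\tag{5}
$$

We use two standard inequalities (Lattimore & Szepesvári, 2020, Chapter 14). Pinsker's inequality states that $\mathrm{TV}(P,P')\le\sqrt{\mathrm{KL}(P\|P')/2}$. The Bretagnolle–Huber inequality states that $P(F)+P'(F^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $F$. We write $e_i$ for the $i$-th unit vector.

**Proof of Lemma 4.1.** Let

$$
\ell'=\min\Big\{\ell,\ \Big\lceil\frac{K}{2\kappa m(m+1)^2}\Big\rceil\Big\}.
$$

Under the reference vector $u=0$, some arm $i$ is played at most $\ell'm/K$ times in expectation during the first $\ell'$ steps of the interval. Use $e_i$ instead.

If $\ell'=1$, the law of this number of plays is unchanged. Otherwise $\ell'\le K/(\kappa m(m+1)^2)$. Then (4) and Pinsker's inequality bound the total variation distance by $1/(\sqrt2(m+1))$. In both cases, the expected regret under $e_i$ is at least

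$$
\ell'\Big(1-\frac mK-\frac1{\sqrt2(m+1)}\Big)\ge\frac{\ell'}{4(m+1)}.\qquad∎
$$

**Proof of Lemma 4.2.** Put $\ell_j=\log^{(j)}n_0$. For $1\le j\le m-1$ we have $\ell_j=\ln\ell_{j-1}\ge L_0\ge16$. Define

$$
n_j=\Big\lfloor\frac14\ln\frac{n_{j-1}}{L_0}\Big\rfloor .
$$

By induction $n_j\ge\ell_j/16\ge1$, because

$$
n_j\ge\tfrac14\big(\ell_j-\ln(16\ell_j)\big)-1\ge\ell_j/16\qquad\text{for }\ell_j\ge16.
$$

We construct nested intervals $I_0\supseteq I_1\supseteq\dots\supseteq I_{m-1}$, where $I_j$ has $n_j$ ticks. Suppose that the environment is fixed before $I_{j-1}$ and uses at most $j-1$ proper segments within $I_0$. Continue it with $e_j$ to the end of $I_0$. The expected regret on $I_0$ is then at most $r_m\le L_0$ ticks.

The interval $I_{j-1}$ contains at least $n_{j-1}/(2n_j)$ disjoint subintervals of $n_j$ ticks. In one of them, which we call $I_j$, the time $X\in[0,n_j]$ for which arm $j$ is absent satisfies

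$$
\mathbb E[X]\le2L_0n_j/n_{j-1}.
$$

Fix the environment before $I_j$ to be the one just described. For any continuation from the start of $I_j$, Cauchy–Schwarz and (5) give

$$
(\mathbb E'[X])^2\le e^{2n_j}\,\mathbb E[X^2]\le e^{2n_j}\,\frac{2n_j^2L_0}{n_{j-1}}\le e^{4n_j}\frac{L_0}{n_{j-1}}\le1 .
$$

Later stages change the environment only from the start of $I_j$ on, so this bound remains valid. Take $I=I_{m-1}$, which is contained in every $I_j$. ∎

**Proof of Theorem 4.3.** Since $n_0\ge L_0\ge K$, Lemma 4.1 gives

$$
r_{m+1}\ge r_m\ge r_1=\Omega(K).\tag{6}
$$

If $r_m>L_0$, both claims follow at once. Otherwise apply Lemma 4.2, and use $e_m$ from the start of $I$. Call this environment $P$. It has at most $m$ segments in $I_0$.

Let $N_i$ be the time, in ticks, for which arm $i$ is played during $I$. In each step, the number of played arms outside $\{1,\dots,m\}$ is at most the number of absent arms inside this set. Hence $\sum_{i>m}\mathbb E[N_i]\le(m-1)+r_m$. By (6) and $K-m\ge K/(m+1)$, some arm $i>m$ satisfies

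$$
a:=\mathbb E[N_i]\le C_1r_m/K\tag{7}
$$

for a constant $C_1$. We compare $e_m$ with $e_m+2e_i$, whose best arm is $i$. The feedback laws differ only when $i$ is played.

*First claim.* Let $P'$ use $e_m+2e_i$ from the start of $I$. This environment also has at most $m$ segments in $I_0$. By (4), $\mathrm{KL}(P\|P')\le2a$. For $F=\{N_i\ge n/2\}$, Markov's inequality gives $P(F)\le2a/n$ and $P'(F^c)\le2r_m/n$. The Bretagnolle–Huber inequality yields

$$
4(a+r_m)\,e^{2a}\ge n\ge L_0/16 .
$$

Put $y=r_m/K$. By (7), $L_0/K\le64(C_1+1)\,y\,e^{2C_1y}\le e^{C_2y}$ for a constant $C_2$. This is the first claim.

*Second claim.* Let $b=\lceil4r_{m+1}\rceil$, which is $O(r_{m+1})$ by (6). If $b>n$, then $r_{m+1}=\Omega(L_0)$, and (6) finishes the proof.

Otherwise $I$ contains at least $n/(2b)$ disjoint blocks of $b$ ticks. In one of them, arm $i$ is played for at most $2ab/n$ ticks in expectation under $P$. Suppose that $2ab/n\le1/16$. Switch from $e_m$ to $e_m+2e_i$ at the start of this block, which gives at most $m+1$ segments in $I_0$.

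Up to the end of the block, the divergence in (4) is at most $1/8$, so the total variation distance is at most $1/4$. The expected regret on the block in the new environment is therefore at least

$$
b-\frac1{16}-\frac b4\ge\frac b2>r_{m+1},
$$

a contradiction. Thus $ab>n/32\ge L_0/512$. Together with (7) and $b=O(r_{m+1})$, this proves the second claim. ∎

**Proof of Theorem 1.1.** The upper bounds are in Corollary 3.8.

For the lower bounds, divide the horizon into $M$ intervals of at least $\lfloor T/M\rfloor$ steps. Apply Lemma 4.1 to them in order. Later choices do not affect earlier regret, so

$$
R^*=\Omega\big(\min\{T,MK/\Delta^2\}\big).
$$

This settles the case $M<m$. It also settles the case $L\le CK$ for any constant $C$, since then $\Phi=O(K)$.

Now let $M\ge m$ and $L>CK$, with $C$ large. Take $E=\max\{1,\lfloor M/(m+1)\rfloor\}$ consecutive intervals of $n_0=\lfloor T/(E\tau)\rfloor$ ticks. Any remaining steps extend the last segment. Since $n_0=\Omega(T\Delta^2/M)$, we have $L_0\ge L-O(1)\ge L/2\ge16K$.

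If $M=m$, the first claim of Theorem 4.3 gives $R^*=\Omega(\tau K\ln(e+L/K))$.

If $M>m$, the second claim gives $r_{m+1}\ge\sqrt{r_mr_{m+1}}=\Omega(\sqrt{KL})$ on each interval, whatever environment precedes it. Filling the intervals in order uses at most $E(m+1)\le M$ segments. Since $E\ge M/(2m+2)$, the total expected regret is $\Omega(M\tau\sqrt{KL})$.

As $\tau\asymp\Delta^{-2}$, these are the stated bounds. ∎

**Proof of Corollary 4.4.** Apply Theorem 4.3 to a single interval of $\lfloor T/\tau\rfloor$ ticks. This gives $R_mR_{m+1}\ge\tau^2r_mr_{m+1}=\Omega(KL/\Delta^4)$. The upper bounds follow from Theorems 3.7(ii) and 3.5, using $e^{-\beta/(11K)}\le K/\Lambda$, $\beta\le K\Lambda/\beta$ and $\Lambda\le L$. ∎

**Proof of Remark 4.5.** Change the feedback as follows. In each played set, give weight $1+8m\Delta$ to the arm of highest level, breaking ties by index, and weight $1$ to the others. Proper segments still satisfy Assumption 1. The bounds (4) and (5) remain valid, and hence so does Lemma 4.2.

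Take $n_0=\lfloor T/\tau\rfloor$, so that $L_0\ge L/2\ge16$ for large $L$. If $r_m>L_0$, we are done. Otherwise apply Lemma 4.2, and let $P$ and $P'$ use $2e_m+e_{m+1}$ and $e_m+2e_{m+1}$, respectively, from the start of $I$.

Their feedback laws differ only when arms $m$ and $m+1$ are both played. One of the arms $1,\dots,m-1$ is then absent, so $\mathrm{KL}(P\|P')\le2(m-1)$. For $F=\{N_{m+1}\ge n/2\}$, we have as before $P(F)\le2(r_m+m)/n$ and $P'(F^c)\le2r_m/n$. The Bretagnolle–Huber inequality gives $r_m+m\ge ne^{-2m}/8$. Thus $r_m=\Omega(L)$ once $L$ exceeds a constant. ∎
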